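# Sorted-Norm Loss Bounds for Passive-Aggressive Multiclass Classification Using Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bandit feedback, a learner guesses one of $K$ labels and is told only whether the guess was right. Arora and Manwani (2020) bound the cumulative squared hinge loss of a passive-aggressive learner that explores uniformly at rate $\gamma$. Their bound charges order $K^3/\gamma^2$ times $\|U\|_F^2$ for a competitor $U$, and order $K^6/\gamma^4$ times an estimate of its loss $L(U)$.

We give an efficient algorithm that explores each class in proportion to the curvature of a potential. For every fixed sequence with inputs in the unit ball and every $\epsilon\le 1/3$, its expected loss is at most $(1+\epsilon)L(U)+O(K\Phi(U)/(\epsilon\gamma))$. The quantity $\Phi(U)$ never exceeds $K\|U\|_F^2$. It is $O(\log K)$ times the squared sum of the row norms of $U$ once that sum is at least $K$. For $K\ge3$ and unrestricted dimension, the bound is optimal, up to a factor depending only on $p$, on every $\ell_{2,p}$ ball with $p>1$ and radius at least $3K^{1/p}$.

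A variant, tuned with the horizon $T$ and a bound $\bar\Phi\ge\Phi(U)$, makes $O(\sqrt{\bar\Phi T})$ expected mistakes beyond the hinge loss of $U$. This is never worse in order than the known rate $\|U\|_F\sqrt{KT}$, and it can be smaller by a factor of order $\sqrt{K/\log K}$.

## 1. Introduction

Let $K\ge2$. A sequence $(\mathbf x^t,y^t)\in\mathbb R^d\times[K]$, $t\le T$, is fixed in advance, with $\|\mathbf x^t\|\le1$. A known bound $R$ on the inputs is handled by rescaling. At trial $t$ the learner holds a matrix $W^t$ with rows $\mathbf w_r^t$. It computes a greedy label $\hat y^t\in\arg\max_r\mathbf w_r^t\cdot\mathbf x^t$, draws a guess $\tilde y^t$ from a distribution $P^t$, and observes whether $\tilde y^t=y^t$. Define

$$l_r^t(W)=[1-\mathbf w_{y^t}\cdot\mathbf x^t+\mathbf w_r\cdot\mathbf x^t]_+,\qquad \ell_t(W)=\sum_{r\ne y^t}l_r^t(W)^2 .$$

A competitor $U$ has squared hinge loss $L(U)=\sum_t\ell_t(U)$ and hinge loss $L_H(U)=\sum_t\max_{r\ne y^t}l^t_r(U)$. The learner is measured by

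$$\widehat L=\mathbb E\sum_t\ell_t(W^t),\qquad M=\mathbb E\sum_t\mathbb I_{\{\tilde y^t\ne y^t\}} .$$

### 1.1. Related work

Passive-aggressive learning is due to Crammer et al. (2006), and Matsushima et al. (2010) solved its multiclass update exactly through support classes. The EPABF algorithm of Arora and Manwani (2020) carries this to bandit feedback with uniform exploration at rate $\gamma$. It uses $a_t=\mathbb I_{\{\tilde y^t=y^t\}}/P^t(\tilde y^t)$ and the estimates $\tilde l_r^t=[1-a_t\mathbf w_{\tilde y^t}\cdot\mathbf x^t+\mathbf w_r\cdot\mathbf x^t]_+$ for $r\in[K]$. Let $\tilde L$ denote the expected sum of their squares. Their Theorem 2 states that

$$\tilde L(\mathrm{EPABF})\le\Big(\sqrt\alpha\,\|U\|_F+4\alpha\sqrt{\tilde L(U)}\Big)^2,\qquad \alpha=K^3/\gamma^2+1. \tag{1}$$

By Jensen's inequality, $\tilde L(\mathrm{EPABF})\ge\widehat L$ and $\tilde L(U)\ge L(U)$. So (1) bounds the true loss, but the bound is linear in $T$ even on separable data. Indeed, the competitor's estimate for $r=y^t$ is at least 1 after a wrong guess if $\mathbf u_{y^t}\cdot\mathbf x^t\ge0$, and after a right guess otherwise. Hence $\tilde L(U)\ge\gamma T/K$, and the right side of (1) exceeds $KT$, which the zero matrix already achieves. We therefore work with the true loss.

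Importance weighting and the small-loss analysis of gradient descent (Srebro et al. (2010)) give, by standard arguments,

$$\widehat L\le(1+\epsilon)L(U)+O\big(K^2\|U\|_F^2/(\epsilon\gamma)\big).$$

We take this as the benchmark to beat.

For mistakes, Banditron (Kakade et al. (2008)) exceeds the hinge loss by $O(T^{2/3})$. For $\|U\|_F\le B$, Gaptron (van der Hoeven (2020)) exceeds it by $O(KB\sqrt T)$. The best dimension-free rate we know for an efficient learner on arbitrary data is $O(B\sqrt{KT})$, proved against the base-2 logistic loss by Shibukawa et al. (2025). Other potentials and norms have been combined with uniform exploration (Wang et al. (2010); van der Hoeven et al. (2021)).

Two other families of bounds are not comparable with ours. One depends on the dimension (Beygelzimer et al. (2017); Foster et al. (2018)). The other is horizon-free for separable data, but needs an inefficient algorithm, a stronger form of separability, or a superpolynomial bound (Daniely and Helbertal (2013); Beygelzimer et al. (2019)).

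### 1.2. Results

Sort the rows of $U$ so that $\|\mathbf u_{(1)}\|\ge\dots\ge\|\mathbf u_{(K)}\|$, and define

$$\|U\|_\star=\sum_{k=1}^K\|\mathbf u_{(k)}\|\sqrt{\ln(eK/k)},\qquad \Phi(U)=\min\big\{K\|U\|_F^2,\ \|U\|_\star^2+2K\|U\|_\star\big\}.$$

Write $\|U\|_{2,p}$ for the $\ell_p$ norm of the row norms. Hölder's inequality and the finiteness of $\int_0^1\ln^j(e/s)\,ds$ give

$$\|U\|_\star\le\sqrt{\ln(eK)}\,\|U\|_{2,1},\qquad \|U\|_\star\le c_pK^{1-1/p}\|U\|_{2,p}\quad(p>1), \tag{2}$$

where $c_p$ depends only on $p$. For example, suppose one row has norm $b\ge K$ and the others have norm at most 1. Then $\Phi(U)=O(b^2\log K)$, while $K\|U\|_F^2\ge Kb^2$.

We call our algorithm CPABF, for curvature-guided passive-aggressive learning with bandit feedback. Like EPABF, it departs from the greedy label with probability at most $\gamma$. It needs no information about $U$ and takes $O(Kd+K\log K)$ operations per trial.

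**Theorem 1 (CPABF bound).** *Let $\gamma\in(0,1]$ and $\epsilon\in(0,1/3]$. For every sequence and every $U$, CPABF satisfies*

$$\widehat L\le(1+\epsilon)\Big(L(U)+\frac{180\,K\,\Phi(U)}{\epsilon\gamma}\Big).$$

*Given positive $\bar L\ge L(U)$ and $\bar A\ge180K\Phi(U)/\gamma$, the choice $\epsilon=\min\{1/3,\sqrt{\bar A/\bar L}\}$ yields $\widehat L\le L(U)+2\sqrt{\bar A\bar L}+4\bar A$.*

A variant, CPABF-M, also accounts for the mistakes made while exploring.

**Theorem 2 (CPABF-M bound).** *Let $\gamma\in(0,1/2]$. For every sequence and every $U$, CPABF-M satisfies*

$$M\le L_H(U)+\gamma T+18\,\Phi(U)/\gamma .$$

*Given a positive $\bar\Phi\ge\Phi(U)$, the choice $\gamma=\min\{1/2,\sqrt{18\bar\Phi/T}\}$ yields $M\le L_H(U)+\sqrt{72\,\bar\Phi\,T}$.*

We have $[1-2z]_+\le[1-z]_+^2$ and $[1-z/(2\ln2)]_+\le\log_2(1+e^{-z})$. Rescaling $U$ by a constant therefore extends Theorem 2 to the squared hinge loss and the base-2 logistic loss.

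For the lower bounds on the loss, a *$\gamma$-learner* is any procedure of the following kind, with any running time. After seeing $\mathbf x^t$, it announces scores $s\in\mathbb R^K$ and names a highest-scoring label $\hat y^t$. It is charged $\ell(s,y^t)=\sum_{r\ne y^t}[1-s_{y^t}+s_r]_+^2$. Given everything so far, it guesses a label other than $\hat y^t$ with probability at most $\gamma$. CPABF is a $\gamma$-learner. In all the lower bounds, the dimension may be as large as needed.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $K\ge3$, $\gamma\in(0,1]$ and $b\ge3$, and fix a $\gamma$-learner.*

*(a) Some sequence and some $U$ with all row norms at most $b$ satisfy*

$$\widehat L\ge\max\{1.1,K/10\}\,L(U)+cK^3b^2/\gamma .$$

*(b) For every $T\ge T_0(K,\gamma,b)$, some sequence of length at most $T$ and some such $U$ satisfy*

$$\widehat L\ge L(U)+cK^2b\sqrt{T/\gamma}.$$

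**Corollary 1.** *Let $K\ge3$, $p>1$ and $B\ge3K^{1/p}$. Consider $\gamma$-learners competing with $\{U:\|U\|_{2,p}\le B\}$ in unrestricted dimension. Up to factors depending only on $p$:*

- *The least $A$ for which $\widehat L\le1.1L(U)+A$ can be guaranteed is $K^{3-2/p}B^2/\gamma$.*
- *For all large $T$, the minimax value of $\widehat L-\min_UL(U)$ over sequences of length at most $T$ is $K^{2-1/p}B\sqrt{T/\gamma}$.*

*For $p=1$ these expressions are tight within factors $O(\log K)$ and $O(\sqrt{\log K})$, respectively.*

**Proof** Apply Theorem 3 with $b=BK^{-1/p}$. By (2), $\Phi=O(K^{2-2/p}B^2)$ on the ball, with an extra factor $\ln(eK)$ when $p=1$. Apply Theorem 1 with $\epsilon=1/10$ for the first claim. For the second, take $\bar L=KT\ge L(0)$. ■

For $1\le p<2$, the Frobenius-norm benchmarks give only $K^2B^2/\gamma$ for the loss and $B\sqrt{KT}$ for mistakes. On these balls, Theorems 1 and 2 improve both by a power of $K$.

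The coefficient of $\sqrt T$ in Theorem 2 is also nearly optimal for each individual profile of row norms, provided the norms are at least 3.

**Theorem 4.** *Let $b_1\ge\dots\ge b_K\ge3$ and $S=\sum_kkb_k^2$. For every learner, even one that knows the $b_k$, there are a horizon $T$, a sequence of length $T$, and a matrix $U$ with $\|\mathbf u_k\|\le b_k$ and $L_H(U)=0$, such that $M\ge\sqrt{ST}/34$. At every horizon, tuned CPABF-M guarantees $M\le L_H(U)+12\ln(eK)\sqrt{ST}$ for all $U$ with $\|\mathbf u_k\|\le b_k$.*

Theorem 4 concerns one horizon and does not say that growth like $\sqrt T$ is necessary. We also do not show that Theorem 1 is optimal for each individual profile.

Several ingredients are borrowed.

- The potential is of the kind used by Chaudhuri et al. (2009) and McMahan and Orabona (2014), and its analysis follows the primal-dual view of Shalev-Shwartz and Singer (2007).
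- The norm $\|\cdot\|_\star$ is a row-wise version of the sorted $\ell_1$ norm of Bogdan et al. (2015). Lei et al. (2015) obtained the factor $K^{1-1/p}$ for batch learning with full labels.
- Choosing exploration to reduce the variance term of a potential appears in Avner et al. (2012) and Lattimore and Szepesvári (2020).
- CPABF-M uses a Banditron-type estimator and the surrogate-gap argument of van der Hoeven (2020).

The new step is to make the cost of bandit feedback depend on the sum of the class-wise curvatures. Uniform exploration pays $K$ times the largest one.

## 2. CPABF Step Size $\lambda_r^t$ Derivation

CPABF stores vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$, initially zero, and a scale $N$, initially $K$. We drop the trial index where possible. With $\rho_r=\|\boldsymbol\theta_r\|/N$ and $\nu_r=\sqrt{1+2\rho_r^2}$, define

$$F=\frac{N^2}{2K}\sum_re^{\rho_r^2},\qquad \mathbf w_r=\frac{e^{\rho_r^2}}{K}\boldsymbol\theta_r,\qquad h_r=\frac{\nu_r^2e^{\rho_r^2}}{K},\qquad H=\sum_rh_r .$$

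Here $\mathbf w_r$ is the gradient of $F$ in $\boldsymbol\theta_r$, and $h_r$ is the largest eigenvalue of the corresponding Hessian block. The guess is drawn from

$$P(r)=(1-\gamma)\mathbb I_{\{r=\hat y\}}+\gamma h_r/H. \tag{3}$$

After a wrong guess, nothing changes. After a right guess, the label $y$ is known and $a=1/P(y)$. With $C=\epsilon\gamma/(360K)$, we then consider the problem

$$\min_{W,\xi}\ \sum_r\frac{\|\mathbf w_r-\mathbf w_r^t\|^2}{4h_r}+Ca\sum_{r\ne y}\xi_r^2\quad\text{s.t.}\quad(\mathbf w_y-\mathbf w_r)\cdot\mathbf x\ge1-\xi_r,\ \ r\ne y .$$

Write $l_r=l_r^t(W^t)$ and $\Lambda=\sum_{r\ne y}\lambda_r$. Constraints that already hold at $W^t$ with $\xi_r=0$ get multiplier zero. So the Lagrange multipliers maximize, over $\lambda\ge0$,

$$D(\lambda)=\sum_{r\ne y}\Big(\lambda_rl_r-\frac{\lambda_r^2}{4Ca}\Big)-\|\mathbf x\|^2\Big(h_y\Lambda^2+\sum_{r\ne y}h_r\lambda_r^2\Big).$$

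Put $c_r=\big(1/(2Ca)+2h_r\|\mathbf x\|^2\big)^{-1}$ and $\kappa=2h_y\|\mathbf x\|^2$. The KKT conditions read

$$\lambda_r=c_r[l_r-\tau]_+,\qquad\tau=\kappa\Lambda. \tag{4}$$

In particular $\lambda_r\le2Ca\,l_r$. The support classes are those with $l_r>\tau$, and one sort finds them.

**Lemma 1.** *Let $S_j$ consist of the $j$ classes $r\ne y$ with the largest $l_r$. Then*

$$\tau=\max_{0\le j<K}\frac{\kappa\sum_{r\in S_j}c_rl_r}{1+\kappa\sum_{r\in S_j}c_r}.$$

**Proof** By (4), $\tau=\kappa\sum_rc_r[l_r-\tau]_+\ge\kappa\sum_{r\in S_j}c_r(l_r-\tau)$ for every $j$. Equality holds when $S_j$ is the support set. Solve for $\tau$. ■

CPABF applies these exact multipliers to the stored vectors. The update is $\boldsymbol\theta_r\leftarrow\boldsymbol\theta_r+\boldsymbol\delta_r$, where

$$\boldsymbol\delta_y=\Lambda\mathbf x,\qquad\boldsymbol\delta_r=-\lambda_r\mathbf x\quad(r\ne y).$$

Finally it *rescales*: if now $H>9$, it raises $N$ to any value at which $3e\le H\le9$. Such a value exists because $H$ is continuous and nonincreasing in $N$, with limit 1. Thus every trial starts with $H\le9$ and $N\ge K$.

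## 3. Proof of Theorem 1: CPABF bound

Let $m_r=Nh_r/\nu_r=N\nu_re^{\rho_r^2}/K$. At the start of each trial, the definitions give

$$m_r\ge N/K\ge1,\qquad\|\mathbf w_r\|\le m_r,\qquad\sum_rm_r\le9N,\qquad\frac1K\le h_r\le9,\qquad\nu_r\le3\sqrt K. \tag{5}$$

Call an update *small* if $h_r\|\boldsymbol\delta_r\|\le m_r/4$ for all $r$. Define

$$\Delta_t=\sum_r\Big((\mathbf u_r-\mathbf w_r^t)\cdot\boldsymbol\delta_r^t-h_r^t\|\boldsymbol\delta_r^t\|^2\Big).$$

**Lemma 2.** *Any sequence of small updates, each followed by rescaling, satisfies $\sum_t\Delta_t\le\Phi(U)/2$ for every $U$.*

**Proof** We follow $F$ through an update and a rescaling, and then sum over the trials.

*Update.* Let $g(\rho)=(1+2\rho^2)e^{\rho^2}$, so that $h_r=g(\rho_r)/K$. This function is increasing for $\rho\ge0$, with $(\ln g)'(\rho)\le2\rho+\sqrt2$. Along a small update, $\rho_r$ rises by at most $s=1/(4\nu_r)$. Since $2\rho_r+\sqrt2\le2\nu_r$,

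$$\ln g(\rho_r+s)-\ln g(\rho_r)\le2\nu_rs+s^2\le\tfrac12+\tfrac1{16}<\ln2 .$$

So the $r$-th Hessian block has eigenvalues at most $2h_r$ along the segment. By Taylor's theorem, $F$ rises by at most $\sum_r(\mathbf w_r\cdot\boldsymbol\delta_r+h_r\|\boldsymbol\delta_r\|^2)$.

*Rescaling.* Let $Z_0=\frac1K\sum_re^{\rho_r^2}$ and $Z_1=\frac1K\sum_r\rho_r^2e^{\rho_r^2}$. Then $H=Z_0+2Z_1$ and $\partial F/\partial N=N(Z_0-Z_1)$. Jensen's inequality gives $Z_1\ge Z_0\ln Z_0$. Hence $Z_1<Z_0$ would force $Z_0<e$ and $H<3e$. Rescaling passes only through values with $H\ge3e$, so it does not increase $F$.

*Summation.* Initially $F=K^2/2$. In terms of the final state, we therefore have

$$\sum_t\Delta_t\le\sum_r\mathbf u_r\cdot\boldsymbol\theta_r-F+K^2/2. \tag{6}$$

Since $e^z\ge1+z$, we have $F\ge K^2/2+\sum_r\|\boldsymbol\theta_r\|^2/(2K)$. Thus (6) is at most $K\|U\|_F^2/2$.

For the other bound, put $v=\sqrt{2F}=N\sqrt{Z_0}\ge K$. The $k$-th largest $\rho_r$ satisfies $ke^{\rho_{(k)}^2}\le KZ_0$. Since $Z_0\ge1$,

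$$\rho_{(k)}^2\le\ln(K/k)+\ln Z_0\le Z_0\ln(eK/k).$$

The rearrangement inequality now gives $\sum_r\mathbf u_r\cdot\boldsymbol\theta_r\le v\|U\|_\star$. Using $v^2-K^2\ge(v-K)^2$, we see that (6) is at most

$$K\|U\|_\star+(v-K)\|U\|_\star-\tfrac12(v-K)^2\le K\|U\|_\star+\tfrac12\|U\|_\star^2 .$$

■

**Proof of Theorem 1** There are two cases in each trial.

- **Case 1:** $\tilde y\ne y$. Then $a_t=0$ and $\Delta_t=0$.

- **Case 2:** $\tilde y=y$. By (3), $ah_y\le9/\gamma$. So (4) gives $\lambda_r\le18Cl_r/(\gamma h_y)$.

  We first check that the update is small. By (5), $l_r\le1+\|\mathbf w_y\|+\|\mathbf w_r\|\le2m_y+m_r$. Hence
  $$\sum_{r\ne y}l_r\le2Km_y+9N\le11Km_y .$$
  For $r\ne y$, use $m_y/h_y\le N$ and $h_r/h_y\le9K$ to get
  $$\frac{h_rl_r}{h_y}\le2Nh_r+9Km_r=(2\nu_r+9K)m_r\le15Km_r .$$
  So every class, including $y$, satisfies $h_r\|\boldsymbol\delta_r\|\le270CKm_r/\gamma=\frac34\epsilon m_r\le m_r/4$.

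  Next write $l_r^*=l_r^t(U)$. If $\lambda_r>0$, then $(\mathbf w_y-\mathbf w_r)\cdot\mathbf x=1-l_r$. Also $(\mathbf u_y-\mathbf u_r)\cdot\mathbf x\ge1-l_r^*$ and $\lambda_rl_r^*\le\lambda_r^2/(4Ca)+Ca(l_r^*)^2$. Together these give
  $$\Delta_t\ge D(\lambda)-Ca\,\ell_t(U).$$
  By Cauchy–Schwarz and (5),
  $$h_y\Big(\sum_{r\ne y}l_r\Big)^2+\sum_{r\ne y}h_rl_r^2\le(Kh_y+9)\,\ell_t(W^t)\le10Kh_y\,\ell_t(W^t).$$
  Since $\lambda$ maximizes $D$, we may compare it with the multiples of $(l_r)_{r\ne y}$:
  $$D(\lambda)\ge\ell_t(W^t)\max_{s\ge0}\Big(s-s^2\Big(\frac1{4Ca}+10Kh_y\Big)\Big)=\frac{Ca\,\ell_t(W^t)}{1+40CKah_y}\ge\frac{Ca\,\ell_t(W^t)}{1+\epsilon}.$$

In both cases,

$$\Delta_t\ge Ca_t\Big(\frac{\ell_t(W^t)}{1+\epsilon}-\ell_t(U)\Big).$$

Given the past, $W^t$ is fixed and $a_t$ has mean 1. Taking expectations and applying Lemma 2 gives $\widehat L\le(1+\epsilon)\big(L(U)+\Phi(U)/(2C)\big)$, which is the first claim.

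For the second claim, the excess over $L(U)$ is at most $\epsilon\bar L+\bar A/\epsilon+\bar A$. If $\bar L\ge9\bar A$, this equals $2\sqrt{\bar A\bar L}+\bar A$. Otherwise it equals $\bar L/3+4\bar A\le\sqrt{\bar A\bar L}+4\bar A$. ■

**Running time.** Only the cost of rescaling needs checking. After a small update, $H\le18$. Doubling $N$ divides $H-1$ by at least 4, so the new scale can be found in $[N,2N]$. On that interval,

$$|d\ln H/d\ln N|\le2+2\max_r\rho_r^2\le2+2\ln(18K).$$

A geometric grid of $O(\log K)$ values therefore contains a valid scale, and each value is tested in time $O(K)$.

## 4. Derivation of CPABF-M Updates

To control mistakes, we want the expected update on a greedy error to be the Perceptron step: $+C\mathbf x$ for class $y$ and $-C\mathbf x$ for class $\hat y$. We estimate the two halves separately. The estimate for each class is then divided only by the probability of guessing that class.

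CPABF-M uses the same state, weights and rescaling as CPABF, with $C=\gamma/36$. Let $\check y$ be a highest-scoring label other than $\hat y$, and let $\Gamma=(\mathbf w_{\hat y}-\mathbf w_{\check y})\cdot\mathbf x$. Call the trial *close* if $\Gamma<1/2$. The guess is drawn from (3), with $\gamma$ replaced by $1/2$ on close trials. With $\mathbf z=C\mathbf x/P(\tilde y)$, the nonzero updates are

$$\begin{cases}\boldsymbol\delta_{\hat y}=-\mathbf z,&\text{if }\tilde y=\hat y\text{ and the guess is wrong},\\ \boldsymbol\delta_{\tilde y}=\mathbf z,&\text{if }\tilde y\ne\hat y\text{ and the guess is right},\\ \boldsymbol\delta_{\hat y}=\mathbf z,\ \ \boldsymbol\delta_{\check y}=-\mathbf z,&\text{if }\tilde y=\hat y,\text{ the guess is right, and the trial is close}.\end{cases}$$

## 5. Proof of Theorem 2: CPABF-M bound

**Proof** We always have $P(r)\ge\gamma h_r/9$ and $P(\hat y)\ge1/2$. Therefore $h_{\tilde y}\|\mathbf z\|\le9C/\gamma=1/4$. In the third rule we also have $h_{\check y}\|\mathbf z\|\le18C\le1/4$. Since $m_r\ge1$, every update is small.

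Let $\ell^*=\max_{r\ne y}l_r^t(U)$, and let $\mathbb E_t$ denote expectation given the past. We claim that

$$1-P(y)\le\ell^*+\gamma+\mathbb E_t[\Delta_t]/C. \tag{7}$$

- **Case 1:** $y=\hat y$ and the trial is not close. Then $\Delta_t=0$ and $1-P(y)\le\gamma$.

- **Case 2:** $y=\hat y$ and the trial is close. Then $1-P(y)\le1/2$, and
  $$\frac{\mathbb E_t[\Delta_t]}C\ge1-\ell^*-\Gamma-\frac{C(h_{\hat y}+h_{\check y})}{P(\hat y)}\ge\frac12-\ell^*-\gamma .$$

- **Case 3:** $y\ne\hat y$. Since $(\mathbf w_{\hat y}-\mathbf w_y)\cdot\mathbf x\ge\Gamma$,
  $$\frac{\mathbb E_t[\Delta_t]}C\ge1-\ell^*+\Gamma-\frac{Ch_{\hat y}}{P(\hat y)}-\frac{Ch_y}{P(y)}.$$
  The first fraction on the right is at most $18C=\gamma/2$. On a close trial, the second is also at most $18C$. On any other trial, it is at most $9C/\gamma=1/4\le\Gamma$. So the right side is at least $1-\ell^*-\gamma$.

This proves (7). Summing over $t$ and applying Lemma 2 gives the first claim. For the second, substitute $\gamma$ if $T\ge72\bar\Phi$. Otherwise use $M\le T\le\sqrt{72\bar\Phi T}$. ■

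## 6. Proof of Theorem 3: lower bounds on the loss

**Proof** In each part we draw the sequence and $U$ at random, independently of the learner. An inequality in expectation then holds for some fixed draw. The sequence consists of blocks of $n$ trials. Block $i$ always presents the input $(\mathbf e_0+\mathbf e_i)/\sqrt2$, where $\mathbf e_0,\mathbf e_1,\dots$ are orthonormal. Each block is analyzed conditionally on the earlier ones.

Under a label distribution $\pi$, the expected loss of scores $s$ is a sum over unordered pairs of classes. The pair $\{i,j\}$ contributes

$$\pi_i[1-s_i+s_j]_+^2+\pi_j[1+s_i-s_j]_+^2\ \ge\ \frac{4\pi_i\pi_j}{\pi_i+\pi_j}=\pi_i+\pi_j-\frac{(\pi_i-\pi_j)^2}{\pi_i+\pi_j}. \tag{8}$$

If $\pi_i\ge\pi_j$ and $s_i\le s_j$, convexity shows that the pair contributes at least $\pi_i+\pi_j$.

**Part (a).** Let $k=\lfloor K/2\rfloor+1$. Use $\lfloor b^2/2\rfloor$ groups of $K-k$ blocks, which makes at least $Kb^2/16$ blocks in all. For block $i$, let $V$ consist of $k$ labels of $[K-1]$ not yet used as hidden labels in its group. Draw the hidden label $z_i$ uniformly from $V$.

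Each trial is independently *rare* with probability $\beta$. Its label is $z_i$ if it is rare, and $K$ otherwise. Set $\mu=n\beta=k/(40\gamma)$, and take $n$ so large that $\beta\le1/20$ and $2\mu(k+3)\beta/k\le1/4$.

Let $\mathbf u_K=2\sqrt2\,\mathbf e_0$, and let $\mathbf u_r=\sqrt2\sum_{i:z_i=r}\mathbf e_i$ for $r<K$. All row norms are at most $b$. This competitor loses 4 on rare trials and 0 on the others, so its expected loss per block is $4\mu$.

Within a block, consider a reference run in which the learner is told "right" exactly when it guesses $K$ on a trial that is not rare. This run does not depend on $z_i$. Let $A_t$ be the set of labels of $V$ that it guesses on rare trials before $t$. If $z_i\notin A_t$, the real scores at trial $t$ equal the reference scores $s$. So the real expected loss at trial $t$ is at least

$$\mathbb E\Big[\frac1k\sum_{z\in V\setminus A_t}\big((1-\beta)\ell(s,K)+\beta\ell(s,z)\big)\Big].$$

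From here on, all quantities refer to the reference run. For each $z$ in the sum,

$$(1-\beta)\ell(s,K)+\beta[1-s_z+s_K]_+^2\ge4\beta(1-\beta)+\tfrac12\mathbb I_{\{\hat y^t\ne K\}} .$$

This follows from (8) when $\hat y^t=K$, and from $\ell(s,K)\ge1$ otherwise. With $j=k-|A_t|$, the pairs inside $V\setminus A_t$ add at least $\beta j(j-1)$ to the sum. Moreover, $j(j-1)/k\ge(k-1)(1-2|A_t|/k)$. Writing $I_t=\mathbb I_{\{|A_t|<k/2\}}$, the expected loss at trial $t$ is thus at least

$$\mathbb E\Big[I_t\Big(\beta(1-\beta)(k+3)\Big(1-\frac{2|A_t|}k\Big)+\frac14\mathbb I_{\{\hat y^t\ne K\}}\Big)\Big].$$

Let $Y=\sum_tI_t\,\mathbb I_{\{t\text{ rare},\,\tilde y^t\ne K\}}$ and $Q=\mathbb E\sum_tI_t\,\mathbb I_{\{\hat y^t\ne K\}}$. Whether a trial is rare is independent of the guess on that trial, so $\mathbb EY\le\gamma\mu+\beta Q$. If $I_t=1$ then $|A_t|\le Y$, and if $I_t=0$ then $Y\ge k/2$. In either case $I_t(1-2|A_t|/k)\ge1-2Y/k$. The expected loss in the block is therefore at least

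$$(1-\beta)\mu(k+3)\Big(1-\frac{2\gamma\mu}k-\frac{2\beta Q}k\Big)+\frac Q4\ \ge\ 0.9\,\mu(k+3).$$

Finally, $4\max\{1.1,K/10\}\le0.88(k+3)$. So each block leaves an excess of at least $0.02\mu(k+3)\ge K^2/(8000\gamma)$ over the stated multiple of the competitor's loss. Summing over the blocks proves (a).

**Part (b).** Let $k=2\lfloor(K-1)/2\rfloor\ge K/2$, $p_0=2/3$ and $q=1/(3k)$. In each block, draw independent uniform signs $\sigma_2,\sigma_4,\dots,\sigma_k$, and set $\sigma_{2j-1}=-\sigma_{2j}$. Given the signs, labels are independent. Class $K$ has probability $p_0$, and class $r\le k$ has probability $q(1+\eta\sigma_r)$, where

$$\eta^2=\frac{k^2}{30\gamma n}.$$

If $K$ is even, class $K-1$ never occurs. Take $n$ so large that $\eta\le1/2$ and $n\eta^4/k\le1/6$. Put $\psi(v)=4p_0v/(p_0+v)$ and $\mathcal R_0=k(k-1)q+k\psi(q)$.

*The competitor.* With $\zeta=\eta/5$, give class $K$ the score $(p_0-q)/(p_0+q)$ and class $r\le k$ the score $\zeta\sigma_r$. Give an unused class the score $-2$, so that it contributes no loss. For the other pairs, drop the positive parts on the left of (8) and expand.

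The pairs inside $[k]$ contribute at most $k(k-1)q+\frac{2k}3(\zeta^2-\eta\zeta)$. The pairs $\{K,r\}$ contribute at most $k\psi(q)+k\zeta^2$. So the expected loss per trial is at most

$$\mathcal R_0-k\eta^2/15 .$$

The constant scores are realized along $\mathbf e_0$ with norm at most 3. With $J$ blocks, row $r\le k$ has squared norm $2\zeta^2J$. This is at most $b^2$ when $J\le\omega n$, where $\omega=375\gamma b^2/k^2$.

*The learner.* Let $\hat\sigma$ be the conditional mean of $\sigma$ given the learner's history. The next label has conditional probabilities $\pi_r=q(1+\eta\hat\sigma_r)$ for $r\le k$, and $\sum_r\hat\sigma_r=0$. We apply (8) to each pair.

- The pairs inside $[k]$ contribute at least $k(k-1)q-\eta^2\|\hat\sigma\|^2/3$. This uses $\pi_i+\pi_j\ge q$ and $\sum_{i<j}(\hat\sigma_i-\hat\sigma_j)^2=k\|\hat\sigma\|^2$.
- The pairs $\{K,r\}$ contribute at least $k\psi(q)-\eta^2\|\hat\sigma\|^2/6$. This uses $\psi''\ge-12$ and $q\le1/6$.
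- If $\hat y\ne K$, the pair $\{K,\hat y\}$ exceeds its bound in (8) by at least $(p_0-\pi_{\hat y})^2/(p_0+\pi_{\hat y})\ge1/6$. This uses $\pi_{\hat y}\le1/4$.

So the learner's conditional loss is at least

$$\mathcal R_0-\tfrac12\eta^2\|\hat\sigma\|^2+\tfrac16\mathbb I_{\{\hat y\ne K\}} .$$

Let $Q$ be the expected number of trials in the block with $\hat y\ne K$. Let $\mathcal I$ be the mutual information between the signs and the learner's history at the end of the block. Pinsker's inequality and the independence of the $k/2$ free signs give $\mathbb E\|\hat\sigma\|^2\le4\mathcal I$ at every trial.

By the chain rule, a guess in $[k]$ adds to $\mathcal I$ at most

$$\mathrm{KL}\big(\mathrm{Ber}(q(1\pm\eta))\,\|\,\mathrm{Ber}(q)\big)\le\frac{q\eta^2}{1-q}\le\frac{2\eta^2}{5k},$$

and other guesses add nothing. The expected number of guesses in $[k]$ is at most $\gamma n+Q$. The expected regret in the block is therefore at least

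$$\frac{nk\eta^2}{15}-\frac{n\eta^4}k(\gamma n+Q)+\frac Q6\ \ge\ \frac{nk\eta^2}{30}=\frac{k^3}{900\gamma}.$$

Choose $n=\lfloor\sqrt{T/\omega}\rfloor$ and $J=\lfloor\omega n\rfloor$, so that $nJ\le T$. For large $T$, the conditions on $n$ hold and $J\ge\sqrt{\omega T}/2$. The total regret is then at least a constant times $k^2b\sqrt{T/\gamma}$. ■

## 7. Proof of Theorem 4: lower bound on mistakes

**Proof** We use two random sequences. The first adapts the guessing argument of Daniely and Helbertal (2013) to unequal norms.

- **Sequence 1.** Let $n_k=\lfloor b_k^2\rfloor$. For $i=1,\dots,n_2$, let $K_i=|\{k:n_k\ge i\}|\ge2$. In stage $i$, take $K_i$ new orthonormal inputs and label them by a uniformly random permutation of $[K_i]$. Present each input $K_i$ times in a row. Let $\mathbf u_k$ be the sum of all inputs labelled $k$. Then $\|\mathbf u_k\|\le b_k$ and $L_H(U)=0$.

  Suppose the label of the current input is uniform over $j$ remaining candidates. The first $v\le j$ guesses all fail with probability at least $1-v/j$, so this input causes at least $(j-1)/2$ expected mistakes. Stage $i$ therefore causes at least $K_i(K_i-1)/4\ge K_i^2/8$. Hence $M\ge T_1/8$, where the length is
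  $$T_1=\sum_iK_i^2\ge2\sum_{k\ge2}(k-1)n_k\ge\frac12\sum_{k\ge2}kb_k^2 .$$

- **Sequence 2.** Present $(\mathbf e_0+\mathbf e_i)/\sqrt2$ once for each $i\le T_2=\lfloor b_1^2/8\rfloor$, with independent uniform labels in $\{1,2\}$. Let $\mathbf u_1=2\sqrt2\sum_{i:y^i=1}\mathbf e_i$ and $\mathbf u_2=\sqrt2\,\mathbf e_0$, and let the other rows be zero. The norm bounds hold and $L_H(U)=0$. Also $M\ge T_2/2$ and $T_2\ge b_1^2/16$.

Since $S\le2T_1+16T_2$, the longer sequence has length $T\ge S/18$. On it, $M\ge T/8\ge\sqrt{ST}/34$.

For the upper bound, let $b_\star=\sum_kb_k\sqrt{\ln(eK/k)}\ge3K$. Every admissible $U$ has $\|U\|_\star\le b_\star$. By Cauchy–Schwarz,

$$\Phi(U)\le2b_\star^2\le2S\sum_k\frac{\ln(eK/k)}k\le2S\ln^2(eK).$$

Apply Theorem 2 with the right side as $\bar\Phi$. ■
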